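# LEARNED CARDINALITY ESTIMATION UNDER DRIFT IN ALMOST-OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-driven cardinality estimator sees past queries and their result sizes, but never the table or its updates. The existing tracking guarantee for error $\varepsilon$ needs about $\varepsilon^{-2}$ observations, drift below $\varepsilon^3$ per query, and repeated reweighting of a suitable support set. We show that, for orthogonal range queries in any fixed dimension, the number of observations, the tolerated drift and the running time can all be almost optimal at once. For every $\eta>0$, our estimator spends $O(\varepsilon^{-\eta})$ worst-case time per query and uses only the last $\varepsilon^{-1-\eta}$ observations. Its expected error is at most $\varepsilon$ at every step while the data drifts by $\varepsilon^{1+\eta}$ and the workload by $\varepsilon^{2+\eta}$ per step. It needs no support set. The main ingredient is an almost-linear-time approximation scheme for $\ell_1$-regularized $\ell_1$ regression with bounded entries, sparse rows and arbitrarily dense columns.

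## 1 INTRODUCTION

A query optimizer consults its cardinality estimator for every query it plans. A learned estimator must therefore remain accurate as the database changes, and it must be cheap to keep up to date.

Anonymous (n.d.) showed that accuracy can be maintained from query feedback alone. Their algorithm, DUSS, reweights a finite support $\mathsf S$ that is assumed to represent every data distribution it will meet. It tracks with error $\varepsilon$ from a window of about $\varepsilon^{-2}$ observations when the drift per step is about $\varepsilon^3$. Its analysis allows $O(\varepsilon^{-3}\log|\mathsf S|)$ reweightings even when the data is fixed.

This leaves the price of passivity open. A learner that chooses its own queries must still read $\Omega(1/\varepsilon)$ counts, and no learner can anticipate the updates made since the last query. We ask: *Can a passive estimator come close to these limits while doing almost no work per query?*

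**Our contributions.** For orthogonal range queries, it can.

1. We fit $m$ observations in time $m^{1+\eta}$ and obtain expected error $\mathrm{polylog}(m)/m$ (Theorem 2.1).
2. We give a tracker, NRC, with the guarantees in Table 1 (Theorem 2.2). Every exponent is optimal up to the arbitrarily small constant $\eta$ (Proposition 2.3).
3. We approximate $\min_y\|Ay-b\|_1+\|y\|_1$ within a factor $1+\delta$ in time $k^{O(1)}(m/\delta)^{1+\eta}$, for any matrix with entries in $[-1,1]$ and $m$ rows of at most $k$ nonzeros (Theorem 4.1). This is the main technical result.

| | DUSS | NRC | Limit for any learner |
|---|---|---|---|
| Window | $\varepsilon^{-2}$ | $\varepsilon^{-1-\eta}$ | $\varepsilon^{-1}$ |
| Work to learn fixed data | $\varepsilon^{-3}$ reweightings of $\mathsf S$ | $\varepsilon^{-1-\eta}$ operations | $\varepsilon^{-1}$ |
| Data drift per step | $\varepsilon^{3}$ | $\varepsilon^{1+\eta}$ | $\varepsilon$ |
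| Query drift per step | $\varepsilon^{3}$ | $\varepsilon^{2+\eta}$ | $\varepsilon^{2}$ |

*Table 1: Guarantees for boxes, omitting constant and logarithmic factors. Drift is measured in total variation.*

**Related Work.** Hu et al. (2022) proved that selectivity functions are learnable, and Wu et al. (2025) extended this to signed measures. Agarwal et al. (2024) fit a probability distribution to $m$ boxes within additive error $\varepsilon$ in time about $(m+\varepsilon^{-d})\varepsilon^{-2}$. Shen et al. (2026) bound the regret against the best fixed database under adversarial queries, in time polynomial in the domain size. Sparse multiscale models appear in self-tuning histograms (Viswanathan et al., 2011), and $\ell_1$-penalized sums of box indicators in statistics (Benkeser & van der Laan, 2016).

The obstacle to fitting such models quickly is that coarse features occur in many queries. The bound of Sherman (2017) scales with the largest column $\ell_1$ norm, and that of Carmon et al. (2020) with the largest column $\ell_2$ norm. Both give time about $m^2$ at the accuracy we need.

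Our solver combines several known tools:

- smoothed $\ell_p$ losses and homotopy (Bubeck et al., 2018);
- iterative refinement (Adil et al., 2019);
- contracting proximal steps (Doikov & Nesterov, 2020);
- multiscale row sampling (Cohen & Peng, 2015; Jambulapati et al., 2024).

Its recursion resembles those of Spielman & Teng (2014) and Kyng et al. (2019), which rely on graph structure. What replaces that structure here is a measure of problem size. It bounds the number of relevant columns and the cost of sampling rows, and it shrinks faster than the recursion branches.

## 2 THE LEARNING MODEL

We use the model of Anonymous (n.d.) with a fixed dimension $d$. A query is a box $R=\prod_{r=1}^d(\alpha_r,\beta_r]$. Coordinates are only compared, so open, closed and infinite endpoints can be treated as formal symbols.

A *data distribution* $D$ is any Borel probability measure on $\mathbb R^d$, and the *selectivity* of $R$ is $D(R)$. A query distribution $Q$ and a data distribution $D$ induce a *state distribution* $W$, the law of the observation $(R,D(R))$ for $R\sim Q$. For any distribution $W$ on labeled boxes, let
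$$\mathrm{err}_W(h)=\mathbb E_{(R,s)\sim W}|h(R)-s|.$$

A finite signed measure $\nu$ is regarded as the hypothesis $R\mapsto\nu(R)$. We write $\|\nu\|$ for the total mass of $|\nu|$, so $\mathrm{TV}(D,D')=\|D-D'\|/2$. Constants may depend on $d$ and $\eta$. Time is measured on a randomized real RAM with unit-cost powers and logarithms.

### 2.1 Learning in a static setting

**Our results.** We allow signed labels and non-identical distributions, because the tracker needs both.

**Theorem 2.1.** *Fix $d$ and $\eta>0$, and let $M\ge\max\{m,2\}$. Let $(R_i,s_i)\sim W_i$, $i\le m$, be independent, with labels in $[-1,1]$, and let $\bar W=\frac1m\sum_iW_i$. The procedure FIT runs in time $O(m^{1+\eta}\log M)$ and returns a hypothesis $h$ that can be evaluated in time $O(\log^{d+1}M)$. For every finite signed measure $\nu$,*
$$\mathbb E\,\mathrm{err}_{\bar W}(h)\le C\Big(\mathrm{err}_{\bar W}(\nu)+\frac{\|\nu\|\log^{2d+2}M}{m}+\frac1M\Big).$$

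For fixed $Q$ and $D$, take $\nu=D$ and $M=m$. Error $\varepsilon$ then costs $O(\varepsilon^{-1}\log^{2d+2}\varepsilon^{-1})$ observations and almost-linear time.

### 2.2 Learning in a dynamic setting

Now the sequence $(Q_t,D_t)$ is unknown and fixed in advance, and it induces $W_t$. The queries $R_t\sim Q_t$ are independent. The learner predicts $\hat s_t$ for $R_t$ and then sees $s_t=D_t(R_t)$.

**Our results.** The main theorem is a guarantee for each individual step.

**Theorem 2.2.** *Fix $d$ and $\eta>0$, and let $\varepsilon>0$ be sufficiently small. NRC predicts in time $O(\log^{d+2}\varepsilon^{-1})$ and processes each observation in worst-case time $O(\varepsilon^{-\eta})$. Let $t>\varepsilon^{-1-\eta}$, and suppose that for all $i\in[t-\varepsilon^{-1-\eta},t)$,*
$$\mathrm{TV}(D_i,D_{i+1})\le\varepsilon^{1+\eta},\qquad \mathrm{TV}(Q_i,Q_{i+1})\le\varepsilon^{2+\eta}.$$
*Then $\mathbb E|\hat s_t-s_t|\le\varepsilon$.*

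Nothing is assumed about earlier steps, so NRC also recovers from any abrupt change within one window.

As an example, consider a stable workload on a table of $\Theta(n)$ rows, with $u\ge1$ unseen insertions or deletions between consecutive queries. Measured in rows, the expected error of NRC is $O(un^\eta)$. The guarantee of DUSS corresponds to about $u^{1/3}n^{2/3}$ rows.

**Proposition 2.3.** *For every learner and every time $t\ge2$, each of the following holds on some instance.*

1. *With fixed $Q$ and $D$, the expected error after $q\ge1$ counts is at least $1/(16q)$, even if the learner chooses the boxes adaptively.*
2. *With fixed $Q$ and data drift at most $\Delta\le 1$ per step, the expected error at time $t$ is at least $\Delta/2$.*
3. *With fixed $D$ and query drift at most $\Delta\le1$ per step, the expected error at time $t$ is at least $\sqrt\Delta/4$.*

These bounds are elementary; see Appendix C.

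## 3 NRC: AN ONLINE ALGORITHM BASED ON NESTED RESIDUAL CORRECTIONS

**Overview.** NRC keeps a constant number of layers. The top layer learns the data from a long block of observations. Each lower layer uses a shorter, more recent block to learn what has changed since then. Less mass has moved over the shorter period, so fewer observations suffice. Within a block, time is treated as one more coordinate.

**Features.** FIT uses a dyadic decomposition of prefixes (Fenwick, 1994). Let $\ell=\lceil\log_2(2m+1)\rceil$. On one axis, let $g_1<\dots<g_n$ be the endpoints of the training boxes, put $g_0=-\infty$, and let $\rho(x)=|\{i\ge1:g_i\le x\}|$.

For each $0\le e<\ell$ and each odd $o\ge1$ with $o2^e\le n$, define a *cell* $(g_{(o-1)2^e},g_{o2^e}]$ and an *activation interval* $\{x:\lfloor\rho(x)/2^e\rfloor=o\}$. Every point lies in at most $\ell$ cells and at most $\ell$ activation intervals. The binary expansion of $i$ shows that the cells activated by $g_i$ partition $(-\infty,g_i]$.

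A feature $j$ chooses one pair $(e,o)$ on each axis. Let $\Box_j$ be the product of its cells and $B_j$ the product of its activation intervals. For any product of intervals $B=\prod_rB^r$, put
$$\chi_B(R)=\prod_{r=1}^d\big(\mathbf 1[\beta_r\in B^r]-\mathbf 1[\alpha_r\in B^r]\big)\in\{-1,0,1\}.$$
For every box $R$, at most $k=(2\ell)^d$ of the values $\chi_{B_j}(R)$ are nonzero. We keep only the features that are nonzero on some training box.

Multiplying the one-dimensional decompositions gives $\mathbf 1_{R_i}=\sum_j\chi_{B_j}(R_i)\mathbf 1_{\Box_j}$ for each training box. Hence, with $A_{ij}=\chi_{B_j}(R_i)$ and $y^\nu_j=\nu(\Box_j)$,
$$(Ay^\nu)_i=\nu(R_i),\qquad\|y^\nu\|_1\le k\|\nu\|.\tag{1}$$

**Fitting a block.** Let $\Lambda=k\log_2^2M$. FIT finds a 2-approximate minimizer $y$ of
$$\mathrm{cost}(y)=\|Ay-s\|_1+\Lambda\|y\|_1 .$$
To do so, it runs the algorithm of Theorem 4.1 on the matrix $A/\Lambda$, with unknown $\Lambda y$, and keeps the best of $\lceil\log_2M\rceil$ runs. It returns $f=\sum_jy_j\chi_{B_j}$, clipped to $[-1,1]$. The coefficients are stored in a search tree.

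**Layers.** Fix integers $J\ge1$ and $K\ge2$. Put $m_j=K^j$ and $M=m_J$. Layer $j\in\{0,\dots,J\}$ divides time into consecutive blocks of $m_j$ steps. The model of a block $I$ is computed gradually during the next block and is *in service* during the block after that. It is defined as follows.

1. Let $h'$ be the layer-$(j+1)$ model in service during $I$. If there is none, let $h'=0$.
2. Run FIT in dimension $d+1$ on the pairs $\big(R_i\times(0,i],\ s_i-h'(R_i)\big)$ for $i\in I$. Call the result $g$.
3. Draw a *time stamp* $t_I$ uniformly from $I$. The model is $R\mapsto h'(R)+g(R\times(0,t_I])$, clipped to $[0,1]$.

NRC predicts with the layer-0 model in service, or with 0 before there is one. Rebuilding at geometric scales follows Bentley & Saxe (1980).

## 4 ANALYSIS OF NRC

### 4.1 Fitting one block

**Theorem 4.1.** *Fix $\eta>0$. Let $A\in[-1,1]^{m\times N}$ be given by its nonzero entries, at most $k$ per row. Let $b\in\mathbb R^m$ and $\delta\in(0,1]$. In time $O\big(k^{O(1)}(m/\delta)^{1+\eta}\big)$ one can compute $y$ such that, with probability at least $1/2$,*
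$$\|Ay-b\|_1+\|y\|_1\le(1+\delta)\min_{y'}\big(\|Ay'-b\|_1+\|y'\|_1\big).$$

The proof is in Appendix A. We pass to a smoothed $\ell_p$ problem with $p$ slightly above 1 and assign it a size $S$. All but about $S$ columns are dominated by the penalty and can be split off. About $S$ sampled rows then represent the loss. Finally, acceleration reduces the problem to about $1/\tau$ problems of size about $\tau^pS$. Since $p>1$, a small constant $\tau$ makes the total size decrease.

For generalization, call a finite sum $f=\sum_jy_j\chi_{B_j}$ *$k$-local* if at most $k$ of its terms are nonzero at any box. Here the $B_j$ are arbitrary products of intervals. Write $\|f\|=\sum_j|y_j|$.

**Lemma 4.2.** *Fix a finite signed measure $\nu$, and let $R_i\sim Q_i$, $i\le m$, be independent. With probability at least $1-1/M$, every $k$-local $f$ satisfies*
$$\sum_i\mathbb E_{R\sim Q_i}|f(R)-\nu(R)|\le6\sum_i|f(R_i)-\nu(R_i)|+C\Lambda(\|f\|+\|\nu\|).$$

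The proof is in Appendix B. The bound is uniform over the $B_j$, so the features may depend on the sample.

*Proof of Theorem 2.1.* The time bounds follow from Theorem 4.1, applied with a smaller $\eta$ to absorb $k^{O(1)}$.

Let $E=\sum_i|\nu(R_i)-s_i|$. With probability at least $1-2/M$, FIT finds a 2-approximation and the event of Lemma 4.2 holds. In that case (1) gives $\mathrm{cost}(y)\le2E+2\Lambda k\|\nu\|$. By the triangle inequality and the lemma,
$$\sum_i\mathrm{err}_{W_i}(f)\le\sum_i\mathrm{err}_{W_i}(\nu)+C\big(E+\mathrm{cost}(y)+\Lambda\|\nu\|\big)\le\sum_i\mathrm{err}_{W_i}(\nu)+C'\big(E+\Lambda k\|\nu\|\big).$$
Clipping does not increase the error, and it bounds the error by 2 on the remaining event. Take expectations, using $\mathbb EE=m\,\mathrm{err}_{\bar W}(\nu)$ and $\Lambda k=O(\log^{2d+2}M)$. ∎

### 4.2 Drifting data and queries

**Lemma 4.3.** *Let $J$ be constant and $t>6M$. Suppose that during the $6M$ steps before $t$, the data drifts by at most $1/M$ per step and the queries by at most $1/M^2$ per step. Then $\mathbb E|\hat s_t-s_t|=O(K\log^{2d+4}M/M)$.*

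*Proof.* Let $I_0=\{t-2\}$, and let $I_{j+1}$ be the layer-$(j+1)$ block whose model is in service during $I_j$. Every step of $I_j$ follows every step of $I_{j+1}$ by fewer than $3m_{j+1}$ steps. So all these blocks lie within the last $6M$ steps. Let $h_j$ and $t_j$ be the model and time stamp of $I_j$, and put $e_j=\mathbb E\,\mathrm{err}_{W_{t_j}}(h_j)$.

Fix $j<J$ and condition on $(h_{j+1},t_{j+1})$, which is independent of the queries in $I_j$. Writing $\delta_i$ for a unit mass at $i$, define a signed measure on $\mathbb R^{d+1}$ by
$$\nu=\sum_{t_{j+1}<i\le\max I_j}(D_i-D_{i-1})\otimes\delta_i .$$
Then $\|\nu\|\le6m_{j+1}/M$. For $i\in I_j$, the sum telescopes to $\nu(R\times(0,i])=D_i(R)-D_{t_{j+1}}(R)$. The label given to FIT is $D_i(R)-h_{j+1}(R)$, so the error of $\nu$ at step $i$ is
$$\mathbb E_{R\sim Q_i}|D_{t_{j+1}}(R)-h_{j+1}(R)|\le\mathrm{err}_{W_{t_{j+1}}}(h_{j+1})+3/M .$$
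Theorem 2.1 bounds the error averaged over $i\in I_j$. Since $t_j$ is uniform in $I_j$ and clipping can only help,
$$e_j\le C\big(e_{j+1}+K\log^{2d+4}M/M\big).$$

For the top layer, let $a=\min I_J$ and use $\nu=D_a\otimes\delta_a+\sum_{a<i\le\max I_J}(D_i-D_{i-1})\otimes\delta_i$. It has error zero and norm at most 3, so $e_J=O(\log^{2d+4}M/M)$. As $J$ is constant, $e_0=O(K\log^{2d+4}M/M)$. Passing from $W_{t-2}$ to $W_t$ adds at most $4/M$. ∎

*Proof of Theorem 2.2.* Choose $J$ with $(1+\eta/4)(1-1/J)>1$, and choose $K$ so that $M=\Theta(\varepsilon^{-1-\eta/4})$. For small $\varepsilon$, the hypotheses of Lemma 4.3 hold and its bound is below $\varepsilon$.

Use Theorem 2.1 with a sufficiently small exponent $\eta'$. Layer $j$ spreads $O(m_j^{1+\eta'}\,\mathrm{polylog}\,M)$ work over $m_j$ steps, which is $O(\varepsilon^{-\eta})$ per step. A prediction evaluates $J+1$ outputs of FIT. ∎

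## 5 SUMMARY AND LIMITATIONS

For boxes, passive feedback suffices to reach the optimal exponents for window length, drift and work simultaneously. This includes range selections over a fixed join, with $D_t$ taken to be the distribution of the join result.

Our models are clipped signed sums rather than probability distributions. Unlike DUSS, NRC does not cover Euclidean balls, halfspaces or adversarial query sequences. The hidden constants grow quickly as $d$ grows or $\eta$ shrinks. We have not analyzed bit complexity or run experiments.

## REFERENCES

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

P. K. Agarwal, R. Raychaudhury, S. Sintos, and J. Yang. Computing data distribution from query selectivities. *ICDT*, 2024.

Anonymous. Learned cardinality estimation under query and data distribution drift. Manuscript under double-blind review, n.d.

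P. L. Bartlett. Learning with a slowly changing distribution. *COLT*, 1992.

D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. *DSAA*, 2016.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*, 2018.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.

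A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

R. Kyng, R. Peng, S. Sachdeva, and D. Wang. Flows in almost linear time via adaptive preconditioning. *STOC*, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

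J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

R. Viswanathan, P. Jain, S. Laxman, and A. Arasu. A learning framework for self-tuning histograms. arXiv preprint, 2011.

P. Wu, H. Xu, R. Marcus, and Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 2025.

## A PROOF OF THEOREM 4.1

Notation in this appendix is local. Fix $\eta\in(0,1)$ and $p=1+\eta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$.

### A.1 Residual problems

For $t>0$, let $\gamma_t(u)=(t^2+u^2)^{p/2}-t^p$. This function is even, convex, nonincreasing in $t$, and at most $|u|^p$. It is concave in $u^2$ and satisfies $\gamma_t(\theta u)=\theta^p\gamma_{t/\theta}(u)$ for $\theta>0$. Therefore
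$$\theta^2\gamma_t(u)\le\gamma_t(\theta u)\le\theta^p\gamma_t(u)\qquad(0\le\theta\le1).\tag{2}$$
Together with convexity, this gives
$$\gamma_t(u_1+\dots+u_k)\le k\sum_i\gamma_t(u_i).\tag{3}$$
Write $\mathcal B_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The next two lemmas adapt standard facts from Adil et al. (2019).

**Lemma A.1.** *We have $\gamma_t(u)\asymp u^2(t+|u|)^{p-2}$ and $\mathcal B_{\gamma_t}(x+u,x)\asymp\gamma_{\sqrt{t^2+x^2}}(u)$. Up to constant factors, $\mathcal B_{\gamma_t}$ is symmetric and satisfies the triangle inequality.*

*Proof.* Differentiation gives $\gamma_t''(x)\asymp(t+|x|)^{p-2}$. We claim that
$$\mathcal B_{\gamma_t}(x+u,x)=u^2\int_0^1(1-\theta)\gamma_t''(x+\theta u)\,d\theta\asymp u^2(t+|x|+|u|)^{p-2}.$$
The lower bound is immediate, and so is the upper bound when $|u|\le(t+|x|)/2$. Otherwise use $\int_0^1|x+\theta u|^{p-2}d\theta\lesssim|u|^{p-2}$. The claim implies both estimates and symmetry.

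Given $x,y,z$, symmetry lets us assume $|z-x|\le2|y-x|$. The second estimate and (2) then give $\mathcal B_{\gamma_t}(z,x)\lesssim\mathcal B_{\gamma_t}(y,x)$. ∎

A *residual problem* asks to minimize $\Phi(z)=\langle c,z\rangle+G(z)$ over a product $\Omega\ni0$ of closed intervals, where
$$G=L+P,\qquad L(z)=\sum_{i=1}^m\lambda_i\gamma_{t_i}(\langle a_i,z\rangle),\qquad P(z)=\sum_{j=1}^N\gamma_{w_j}(z_j).$$
The rows $a_i\in[-1,1]^N$ have at most $k$ nonzeros, and $\lambda_i,t_i,w_j>0$. The *value* of the problem is $\beta=-\min_\Omega\Phi\ge0$. With $t=\min_it_i$, the problem has *size* $S$ if
$$\sum_i\lambda_i\le S\qquad\text{and}\qquad\beta+\sum_jw_j^p\le S\,t^p.\tag{4}$$
Algorithms are given $S$ but not $\beta$.

A point $z\in\Omega$ is *half-optimal* if $\Phi(z)\le-\beta/2$. It is *good* if $-\langle c,z\rangle\gtrsim\beta$ and $G(z)\lesssim\beta$. Two consequences of (2) will be used repeatedly.

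- **(F1)** If $z\in\Omega$ and $\Phi(z)\le0$, then $G(z)\lesssim\beta$. Indeed, $-\beta\le\Phi(z/2)\le-(\frac12-2^{-p})G(z)$. In particular, half-optimal points are good.
- **(F2)** Replacing $G$ by $G'\asymp G$ of the same form changes the value by at most a constant factor, and so preserves good points. Indeed, if $G\le CG'$ with $C\ge1$ and $\theta=C^{-1/(p-1)}$, then $\langle c,\theta z\rangle+G(\theta z)\le\theta(\langle c,z\rangle+G'(z))$.

**Lemma A.2 (refinement).** *Let $\Psi(v)=\sum_i\lambda_i\gamma_{t_i}(\langle a_i,v\rangle-b_i)+P(v)+(\text{an affine function})$, with minimum $\Psi^*$ on $\Omega$. At $v\in\Omega$, form the residual problem with domain $\Omega-v$, linear term $c=\nabla\Psi(v)$, the same weights $\lambda_i$, and thresholds*
$$t_i'=\sqrt{t_i^2+(\langle a_i,v\rangle-b_i)^2},\qquad w_j'=\sqrt{w_j^2+v_j^2}.$$
*Its value is $\asymp\Psi(v)-\Psi^*$, and $\sum_j(w_j')^p=\sum_jw_j^p+P(v)$. If $z$ is good for it, then moving to $v+\theta z$, for a small constant $\theta$, shrinks $\Psi-\Psi^*$ by a constant factor.*

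*Proof.* By Lemma A.1, $\Psi(v+z)-\Psi(v)-\langle c,z\rangle$ lies between $G(z)/C$ and $CG(z)$. The claim about the value follows from (F2), and the identity follows from the definition of $\gamma$. For good $z$, the change in $\Psi$ is at most $\theta\langle c,z\rangle+C\theta^pG(z)$. For a small constant $\theta$, this is at most a negative constant times $\beta$. ∎

**Theorem A.3.** *Let $X\ge m+N+S+k$ be sufficiently large. With high probability, a good point of a residual problem of size $S$ can be found in time $\tilde O(X^{1+\eta})$.*

From here on, $\tilde O$ hides factors $(k\log X)^{O(1)}$. High probability means $1-X^{-c}$ for any desired constant $c$. The parameter $X$ stays fixed during the recursion.

### A.2 Removing columns

**Lemma A.4.** *In time $O(km+N)$, finding a good point reduces to finding a good point of a problem of size $O(S)$ with at most $(k^2+1)S$ columns. If $S<1/k$, no columns remain.*

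*Proof.* Let $\deg_j=\sum_{i:a_{ij}\ne0}\lambda_i$, so that $\sum_j\deg_j\le kS$. Call column $j$ *heavy* if $\deg_j>1/k$ or $w_j>t$, and *light* otherwise. By (4), at most $(k^2+1)S$ columns are heavy, and none is heavy if $S<1/k$.

Split $z=z'+z''$ into its heavy and light coordinates. By (3) and monotonicity in the threshold,
$$L(z'')\le k\sum_{j\text{ light}}\deg_j\gamma_{w_j}(z_j)\le P(z).$$
Applying (3) with two summands shows that $G(z)$ and $L(z')+P(z)$ agree within a factor 3. By (F2), we may use the latter. The problem then separates into a heavy problem of size $O(S)$ and one scalar problem per light column. Good points of the parts form a good point of the whole.

The unconstrained minimizer of $cu+\gamma_w(u)$ has magnitude $\asymp\max\{|c|w^{2-p},|c|^{1/(p-1)}\}$. So $O(1)$ bisection steps, followed by clipping, give a point between the constrained minimizer and half of it. By convexity this point is half-optimal. ∎

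### A.3 Removing rows

The sparsification algorithm of Jambulapati et al. (2024) uses matrix-multiplication time in the number of columns. We avoid this cost by showing that (4) makes all the required linear systems easy. The first step uses a chain of ridge parameters (Kapralov et al., 2014) with recursive preconditioning.

**Lemma A.5.** *Let $F\in\mathbb R^{m\times n}$ have $k$-sparse rows $\phi_i$, and let $T$ be the sum of the Euclidean norms of its columns. Suppose $m,n,T\le X^{O(1)}$. With high probability, all the numbers $\phi_i^\top(F^\top F+I)^{-1}\phi_i$ can be estimated within a constant factor in time $\tilde O((m+n+T)^{1+\eta})$.*

*Proof.* Write $Y\approx_aH$ for $H/a\preceq Y\preceq aH$. We use three standard facts, for $H=F^\top F+\mu I$ with $\mu>0$.

- *Sampling* (Tropp, 2012). Keep each row independently with probability at least $\min\{1,C\log X\cdot\phi_i^\top H^{-1}\phi_i\}$, and rescale to preserve expectations. With high probability, the sampled Gram matrix plus $\mu I$ is a matrix $\tilde H\approx_2H$.
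- *Estimation* (Spielman & Srivastava, 2011). If $Z\approx_4H^{-1}$, then $\|FZ\phi_i\|^2+\mu\|Z\phi_i\|^2$ is within a factor 16 of $\phi_i^\top H^{-1}\phi_i$. A Johnson–Lindenstrauss projection estimates all these norms using $O(\log X)$ applications of $Z$ and $\tilde O(m+n)$ further time.
- *Chebyshev iteration* (see Spielman & Teng, 2014). Let $Z\succ0$, and suppose the spectrum of $Z\tilde H$ lies in a known interval $[a,\kappa a]$. Then an operator $q(Z\tilde H)Z\approx_2\tilde H^{-1}$, with $q$ a polynomial, can be applied using $O(\sqrt\kappa)$ applications of $Z$ and $\tilde H$.

Let $K$ be a large constant and $E\ge0$ the least integer with $K^E\ge T$. Put $H_e=F^\top F+K^{2e}I$. The sum of the singular values $\varsigma_j$ of $F$ is at most $T$, so
$$\sum_i\phi_i^\top H_e^{-1}\phi_i=\sum_j\frac{\varsigma_j^2}{\varsigma_j^2+K^{2e}}\le T/K^e .$$

We build operators $Z_e\approx_4H_e^{-1}$ for $e=E,\dots,0$, starting from $Z_E=K^{-2E}I$. Given $Z_{e+1}$, estimate the scores of the rows for $H_{e+1}$. These are within a factor $K^2$ of the scores for $H_e$. Sampling therefore gives $\tilde H_e\approx_2H_e$ with $\tilde O(1+T/K^e)$ rows. The spectrum of $Z_{e+1}\tilde H_e$ lies in $[K^{-2}/8,8]$, so $O(K)$ Chebyshev steps define $Z_e$.

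Let $\mathcal J_e$ be the set of columns touched by the samples at levels $e$ and above. It has $\tilde O(1+T/K^e)$ elements. By induction, $Z_e$ is block diagonal with respect to $\mathcal J_e$ and acts as a known scalar on the other coordinates. The time $t_e$ to apply it to a vector supported on $\mathcal J_e$ thus satisfies
$$t_e\le CK\big(t_{e+1}+\tilde O(1+T/K^e)\big),$$
with an absolute constant $C$. Hence every $t_e$ is $\tilde O(C^E(1+T))$, which is $\tilde O((1+T)^{1+\eta})$ once $K^\eta\ge C$. Finally, estimate the required scores using $Z_0$. ∎

**Lemma A.6.** *Consider a problem of size $S\ge1/k$ with $m$ rows and $n$ columns. In time $\tilde O((m+n+S)^{1+\eta})$, we can either certify that $\beta=0$ or reweight the rows so that, with high probability:*

1. *only $\tilde O(n+S)$ rows remain;*
2. *the new problem has size $O(S)$;*
3. *every half-optimal point of the new problem is good for the original one.*

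*Proof.* The fixed-point iteration and the iterated covering below adapt Cohen & Peng (2015) and Jambulapati et al. (2024).

**Scales.** By (2) and (4), $\gamma_t\le\max\{1,(w_j/t)^{2-p}\}\gamma_{w_j}\le(1+S)\gamma_{w_j}$. So (3) gives $P\le G\le X^{O(1)}P$. The separable problem with $P$ in place of $G$ can be solved within a factor 2, as in Lemma A.4. By the inequality in (F2), this either shows $\beta=0$ or determines $\beta$ within a factor $X^{O(1)}$.

We may therefore choose a set $\Sigma$ of $O(\log X)$ consecutive powers of two that spans $[\beta X^{-10},\beta X]$. Put $\Gamma=C_0k\log^2X$ for a large constant $C_0$.

**Sampling rates.** Let $f_i=\lambda_i\gamma_{t_i}$ for $i\le m$. Regard the penalty as $n$ further rows, with $a_{m+j}$ the $j$-th unit vector, $f_{m+j}=\gamma_{w_j}$, and the fixed rate $\pi_{m+j}=\Gamma$. Given positive rates $\pi_1,\dots,\pi_m$ and $\sigma\in\Sigma$, define $r_{i\sigma}>0$, $H_\sigma$ and $q_{i\sigma}$ by
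$$f_i(r_{i\sigma})=\sigma\pi_i,\qquad H_\sigma=\sum_{i\le m+n}\frac{\pi_i}{r_{i\sigma}^2}a_ia_i^\top,\qquad q_{i\sigma}=a_i^\top H_\sigma^{-1}a_i .$$
For each $\sigma$, the leverage scores $\pi_iq_{i\sigma}/r_{i\sigma}^2$ are at most 1 and sum to $n$. Consider the map
$$\mathcal T(\pi)_i=\max\Big\{\Gamma\big(\lambda_i+\tfrac1m\big),\ \max_{\sigma\in\Sigma}\sigma^{-1}f_i\big(\sqrt{\Gamma q_{i\sigma}}\big)\Big\}\qquad(i\le m).$$

By (2), multiplying $\pi_i$ by $e^x$ multiplies $r_{i\sigma}$ by $e^{\alpha x}$ for some $\alpha\in[1/2,1/p]$. So if all rates change by factors of at most $e^{|x|}$, then $H_\sigma$, $q_{i\sigma}$ and $\mathcal T(\pi)_i$ change by factors of at most $e^{(2/p-1)|x|}$. Since $2/p-1<1$, the map $\mathcal T$ is a contraction in the metric $\|\log\pi-\log\pi'\|_\infty$.

At its fixed point $\pi^*$,
$$\Gamma q_{i\sigma}\le r_{i\sigma}^2\qquad\text{for all }i\le m+n,\ \sigma\in\Sigma.\tag{5}$$
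For the penalty rows, this holds because leverage scores are at most 1. For $i\le m$, either $\pi_i^*=\Gamma(\lambda_i+1/m)$, or (5) is tight for some $\sigma$. In the latter case $\pi_i^*$ is $\Gamma$ times a leverage score. Thus
$$\sum_{i\le m}\pi_i^*\le\Gamma(S+1+n|\Sigma|).\tag{6}$$

**Computing the rates.** Start from $\pi_i=\Gamma(\lambda_i+1/m)$, which is within a factor $X^{O(1)}$ of $\pi^*$. Apply $\mathcal T$ a total of $O(\log X)$ times, using constant-factor estimates of the $q_{i\sigma}$. By contraction, the result is within a constant factor of $\pi^*$. After scaling, we have $\pi^*\le\pi\lesssim\pi^*$.

Every iterate satisfies $\pi_i\ge\Gamma\lambda_i$. With $\zeta=(\Gamma\sigma)^{1/p}$, this gives $r_{i\sigma}\ge\zeta$ for $i\le m$. Also $r_{m+j,\sigma}\le w_j+\zeta$. Write $H_\sigma=\sum_{i\le m}\omega_ia_ia_i^\top+\mathrm{diag}(d_j)$. By Lemma A.1,
$$\frac{\omega_i}{d_j}\lesssim\lambda_i\Big(\frac{w_j+\zeta}{t+\zeta}\Big)^{2-p}\le\lambda_i\big(1+(w_j/t)^p\big).$$
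Let $F_{ij}=a_{ij}\sqrt{\omega_i/d_j}$. By Cauchy–Schwarz and (4), the sum of its column norms is
$$T\lesssim\sum_j\sqrt{\deg_j\big(1+(w_j/t)^p\big)}\le\sqrt{kS(n+S)}.$$
Since $q_{i\sigma}=\omega_i^{-1}\phi_i^\top(F^\top F+I)^{-1}\phi_i$, Lemma A.5 supplies the estimates within the stated time.

**The sample.** Draw independent $\xi_i\sim\mathrm{Poisson}(\pi_i)$ for $i\le m$, and set $\tilde\lambda_i=\lambda_i\xi_i/\pi_i$. Let $\tilde L$, $\tilde G=\tilde L+P$ and $\tilde\beta$ refer to the new problem. For fixed $0\le x_i\le\bar x$ and a fixed set $I$, the Poisson moment generating function shows that each of the bounds
$$\sum_i\xi_ix_i\le2\sum_i\pi_ix_i+\ell\bar x,\qquad\sum_{i\in I}\pi_i\le2\sum_{i\in I}\xi_i+2\ell\tag{7}$$
fails with probability at most $e^{-\ell}$. The first bound and (6) prove claim 1. Since $\lambda_i/\pi_i\le1/\Gamma$ and $S\ge1/k$, the first bound also gives $\sum_i\tilde\lambda_i\le3S$.

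**The sample at the optimum.** From now on, $r_{i\sigma}$ and $H_\sigma$ are taken at $\pi^*$. Define $\|z\|_\sigma=\max_{i\le m+n}|\langle a_i,z\rangle|/r_{i\sigma}$. By (5) and (2),
$$\|z\|_\sigma\le1\quad\Longrightarrow\quad\Gamma\|z\|_\sigma^2\le z^\top H_\sigma z\le G(z)/\sigma.\tag{8}$$
As $G$ increases along rays, $\|z\|_\sigma\ge1$ implies $G(z)\ge\Gamma\sigma$.

Let $z^*$ minimize $\Phi$, and put $\beta'=\max\{\beta,G(z^*)\}$. By (F1), $\beta'\lesssim\beta$. Let $\mathcal Z=\{z\in\mathbb R^n:G(z)\le\beta'\}$. By (3), differences of points of $\mathcal Z$ have $G\le4\beta'$.

Choose $\sigma_1\in\Sigma$ with $4\beta'<\Gamma\sigma_1\le8\beta'$. Then $\mathcal Z$ has $\|\cdot\|_{\sigma_1}$-diameter at most 1. Because $0\in\mathcal Z$, the numbers
$$x_i(z)=f_i(\langle a_i,z\rangle)/\pi_i^*$$
are at most $\sigma_1$ on $\mathcal Z$. The first bound in (7) now gives, with high probability,
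$$\tilde G(z^*)\le2G(z^*)+O(\sigma_1\log X)\lesssim\beta.\tag{9}$$

**The sample on all of $\mathcal Z$.** We claim that for each $\sigma\le\sigma_1$ in $\Sigma$, the set $\mathcal Z$ has a partition into $\exp(O(\beta\log X/(\Gamma\sigma)))$ parts of $\|\cdot\|_\sigma$-diameter at most $1/2$.

We use the dual Sudakov inequality (Ledoux & Talagrand, 1991, (3.15)). It says that a Euclidean ball of radius $\varrho$ is covered by $\exp(O(\varrho^2(\mathbb E\|g\|)^2))$ balls of radius $1/4$ in any norm $\|\cdot\|$, where $g$ is standard Gaussian. By (5), $\mathbb E\|H_\sigma^{-1/2}g\|_\sigma=O(\sqrt{\log X/\Gamma})$.

By (8), a subset of $\mathcal Z$ with $\|\cdot\|_\sigma$-diameter at most 1 lies in a translate of $\{z:z^\top H_\sigma z\le4\beta'/\sigma\}$. It can therefore be split into $\exp(O(\beta\log X/(\Gamma\sigma)))$ parts of diameter at most $1/2$. These parts have $\|\cdot\|_{\sigma/2}$-diameter at most 1, because $r_{i,\sigma/2}\ge r_{i\sigma}/2$. Start at $\sigma_1$ and repeat. The exponents form a geometric series, which proves the claim.

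For a part at scale $\sigma$, let $I$ consist of the rows $i\le m$ with $x_i\ge\sigma$ somewhere on the part. Each such row has $|\langle a_i,z\rangle|\ge r_{i\sigma}/2$, and hence $x_i\ge\sigma/4$, everywhere on the part. Apply the second bound in (7) to all these sets $I$. By a union bound and $\Gamma\sigma\lesssim\beta$, with high probability all $z\in\mathcal Z$ and all $\sigma\le\sigma_1$ in $\Sigma$ satisfy
$$\sum_{i\le m:\,x_i(z)\ge\sigma}\pi_i^*\le2\sum_{i\le m:\,x_i(z)\ge\sigma/4}\xi_i+O\Big(\frac{\beta\log X}{\Gamma\sigma}\Big).$$
Multiply by $\sigma$ and sum over these scales. With $\sigma_0=\min\Sigma$, we obtain
$$L(z)\le\sigma_0\sum_{i\le m}\pi_i^*+16\sum_{i\le m}\xi_ix_i(z)+O\Big(\frac{\beta\log^2X}{\Gamma}\Big)\le C\tilde L(z)+\frac\beta2 .$$
The last step uses (6), $\pi\lesssim\pi^*$, and a large enough $C_0$. In particular,
$$G(z)=\beta\quad\Longrightarrow\quad\tilde G(z)\gtrsim\beta.\tag{10}$$

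**Conclusion.** We have $\langle c,z^*\rangle\le-\beta$. Evaluating the new objective at a small constant multiple of $z^*$ and using (9) gives $\tilde\beta\gtrsim\beta$.

Now let $z\in\Omega$ satisfy $\langle c,z\rangle+\tilde G(z)\le0$. We claim that $G(z)\lesssim\beta$. If $G(z)>\beta$, choose $\theta<1$ with $G(\theta z)=\beta$. Then $-\langle c,\theta z\rangle\le2\beta$, because $\Phi\ge-\beta$. By (10),
$$\beta\lesssim\tilde G(\theta z)\le\theta^p\tilde G(z)\le-\theta^p\langle c,z\rangle\le2\theta^{p-1}\beta .$$
So $\theta\gtrsim1$, and $G(z)\le\beta/\theta^2\lesssim\beta$ as claimed.

It follows that $-\langle c,z\rangle\le\beta+G(z)\lesssim\beta$ for every such $z$. Hence $\tilde\beta\lesssim\beta$, which proves claim 2. A half-optimal point of the new problem has $-\langle c,z\rangle\ge\tilde\beta/2\gtrsim\beta$ and $G(z)\lesssim\beta$, which proves claim 3. ∎

### A.4 Reducing the size

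The next lemma is an inexact contracting proximal method in the sense of Doikov & Nesterov (2020).

**Lemma A.7.** *Let $0<\tau\le1/2$. A half-optimal point of a problem of size $S$ can be computed from good points of $O(\tau^{-1}\log\tau^{-1})$ adaptively chosen problems of size $O(\tau^pS)$ on the same rows and columns. The constants do not depend on $\tau$, and each problem takes time $O(km+N)$ to set up.*

*Proof.* Write $\mathcal B=\mathcal B_P$ and $P_c=P+\langle c,\cdot\rangle$. Start with $x_0=v_0=0$. In round $r$, put $x(v)=(1-\tau)x_r+\tau v$ and
$$\Psi_r(v)=L(x(v))+\tau P_c(v)+(1-\tau)P_c(x_r)+(1-\tau)\mathcal B(v,v_r).$$
Convexity of $P_c$ and of $L$ gives
$$\Phi(x(v))\le\Psi_r(v)-(1-\tau)\mathcal B(v,v_r)\le(1-\tau)\Phi(x_r)+\tau\Phi(v).\tag{11}$$
The function $\Psi_r$ has the form required by Lemma A.2, with weights $\tau^p\lambda_i$, thresholds $t_i/\tau$ and penalty $P$. Obtain $v_{r+1}$ by $O(\log\tau^{-1})$ refinement steps on $\Psi_r$, starting from 0. Set $x_{r+1}=x(v_{r+1})$.

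Let $u$ minimize $\Phi$, and define
$$E_r=\Phi(x_r)+\beta+(1-\tau/2)\mathcal B(u,v_r).$$
Optimality of $u$ gives $\mathcal B(0,u)\le\Phi(0)-\Phi(u)=\beta$. By Lemma A.1, $E_0\le C_1\beta$ for a constant $C_1\ge1$. Assume inductively that $E_r\le C_1\beta$.

**Size of the subproblems.** Lemma A.1 gives $\mathcal B(0,v_r)\lesssim\beta$. By (11), $\Psi_r(0)\le O(\beta)$ and $\Psi_r\ge-\beta$ on $\Omega$. Every refinement iterate $v$ has $\Psi_r(v)\le\Psi_r(0)$, so (11) also gives $\mathcal B(v,v_r)\lesssim\beta$. Hence $P(v)=\mathcal B(v,0)\lesssim\beta$.

By Lemma A.2, each subproblem has value $O(\beta)$ and satisfies $\sum_j(w_j')^p\le\sum_jw_j^p+O(\beta)$. Its row thresholds are at least $t/\tau$, and its weights sum to at most $\tau^pS$. So its size is $O(\tau^pS)$.

**Progress.** Write $v=v_{r+1}$ and $\Psi=\Psi_r$. By Lemma A.1 and (2),
$$\mathcal B_\Psi(v+\theta(u-v),v)\le C\theta^p\mathcal B_\Psi(u,v)\qquad(0\le\theta\le1),$$
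for a constant $C\ge1$. Choose $\theta$ with $C\theta^{p-1}=\tau/2$. The initial gap is $O(\beta)$, so $O(\log\tau^{-1})$ refinement steps bring it below $\theta\tau\beta/8$. Comparing $v$ with $v+\theta(u-v)\in\Omega$ then yields
$$\langle\nabla\Psi(v),u-v\rangle\ge-\tfrac\tau2\mathcal B_\Psi(u,v)-\tfrac{\tau\beta}8 .$$
Since $\mathcal B_\Psi\ge\mathcal B$, it follows that $\Psi(v)+(1-\tau/2)\mathcal B(u,v)\le\Psi(u)+\tau\beta/8$. Apply the left inequality of (11) at $v$ and the right one at $u$:
$$E_{r+1}\le(1-\tau)\big(\Phi(x_r)+\beta+\mathcal B(u,v_r)\big)+\tfrac{\tau\beta}8\le(1-\tfrac\tau2)E_r+\tfrac{\tau\beta}8 .$$
This maintains the induction hypothesis and gives $E_r\le\beta/4+(1-\tau/2)^rC_1\beta$. After $O(1/\tau)$ rounds, $x_r$ is half-optimal. ∎

*Proof of Theorem A.3.* Apply Lemma A.4, and stop if no columns remain. Otherwise apply Lemma A.6 to the heavy problem. If its value is zero, use the point 0. If not, apply Lemma A.7 to the sampled problem and solve the subproblems recursively.

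Lemma A.7 always returns a half-optimal point. Hence the constants in the word "good" are fixed by Lemmas A.4 and A.6, and they depend on neither $\tau$ nor the depth.

A call of size $S$ has children of total size $O(\tau^{p-1}\log\tau^{-1})S$. Fix a constant $\tau$ that makes this at most $S/2$. The sizes of all calls then sum to at most $2X$.

The root takes time $\tilde O(X^{1+\eta})$ outside its recursive calls. Every other call has some size $S'\gtrsim1/k$ and $\tilde O(S')$ rows and columns, so it takes time $\tilde O((S')^{1+\eta})$ outside its own recursive calls. Summing proves the time bound. There are $O(kX)$ calls, so a union bound controls the failure probability. ∎

### A.5 Returning to the $\ell_1$ problem

Discard zero columns, so that $N\le km$. Let OPT denote the minimum in Theorem 4.1, and assume $b\ne0$. We first show that if $\mathrm{OPT}\le1$, then a solution of cost at most $1+\delta$ can be found with high probability.

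**A sparse feasibility problem.** With $\hat A=[A,-A,I,-I]$, we have $\mathrm{OPT}=\min\{\sum_jx_j:\hat Ax=b,\ x\ge0\}$. Place the variables $x_j$ at the leaves of a balanced binary tree. For each internal node, add a variable and an equation stating that it equals the sum of its children. Restrict all variables to $[0,1]$.

This gives a system $A'u=b'$ with $m'=O(km)$ equations, $N'=O(km)$ variables and at most $2k+2$ nonzeros per row. Since $\mathrm{OPT}\le1$, we have $\|b'\|_\infty\le1$. Moreover, there is a solution $u^*$ with $\|u^*\|_1\le H$, where $H=O(\log(2km))$ is the number of levels of the tree.

It suffices to find $u\in[0,1]^{N'}$ with $\|A'u-b'\|_1\le\delta$. Indeed, the leaf sum is at most 1 plus the total violation of the tree equations. If $y$ is the difference of the first two blocks of $x$, its cost is at most $\sum_jx_j+\|\hat Ax-b\|_1\le1+\delta$.

**Homotopy.** For $t=1,\frac12,\frac14,\dots$, consider on $[0,1]^{N'}$ the function
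$$\Psi^t(u)=\frac{5H}{m'}\sum_i\gamma_1\Big(\frac{(A'u-b')_i}t\Big)+\sum_j\gamma_{1/N'}(u_j).$$
Its minimum is at most $\Psi^t(u^*)\le H$. Also $\Psi^1(0)\le5H$, and $\Psi^{t/2}\le4\Psi^t$ by (2).

From a point with $\Psi^t\le8H$, a constant number of refinement steps reaches $\Psi^t\le2H$. That point is a valid start for $t/2$. Because $\gamma_1(x/t)=t^{-p}\gamma_t(x)$, the row weights sum to $5Ht^{-p}$. The gap and the penalty are both $O(H)$ throughout. By Lemma A.2, every residual problem therefore has size $O(Ht^{-p})$.

Stop at the first $t\le\delta/m'$. The average of the terms $\gamma_1((A'u-b')_i/t)$ is then at most $2/5<\gamma_1(1)$. Jensen's inequality gives $\|A'u-b'\|_1\le m't\le\delta$. By Theorem A.3, the total time is $\tilde O((m/\delta)^{p(1+\eta)})$.

**Finding the scale.** We have $\|b\|_1/m\le\mathrm{OPT}\le\|b\|_1$. For a guess $V$, run the procedure on $b/V$, stopping if it exceeds its time bound. Accept $V$ if the rescaled output has cost at most $(1+\delta)V$. With high probability, any tested $V\ge\mathrm{OPT}$ is accepted.

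Binary search over a geometric grid of ratio $1+\delta$ makes $O(\log(2m/\delta))$ tests. It ends with a solution of cost at most $(1+\delta)^2\mathrm{OPT}$. Replacing $\delta$ by $\delta/3$ and $\eta$ by $\eta/4$ proves Theorem 4.1. ∎

## B PROOF OF LEMMA 4.2

For $n\ge0$, let $\mathcal E_n$ be the family of events $\{R:|g(R)-\nu(R)|>\theta\}$, where $\theta$ is real and $g$ is a linear combination of at most $n$ functions $\chi_B$.

On $2m$ boxes, the functions $\chi_B$ have at most $(4m+1)^{2d}$ distinct restrictions. Once $n$ restrictions are fixed, an event is determined by the signs of $4m$ affine functions of $n+1$ parameters. So $\mathcal E_n$ has $M^{O(n+1)}$ traces on any $2m$ boxes.

We use the symmetrization argument of Vapnik & Chervonenkis (1971). Put
$$Y_n=\sup_{E\in\mathcal E_n}\sum_i\big(Q_i(E)-2\cdot\mathbf 1[R_i\in E]\big).$$
By Jensen's inequality, replacing $Q_i(E)$ by $\mathbf 1[R_i'\in E]$, for independent copies $R_i'$, can only increase $\mathbb Ee^{Y_n/3}$.

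Now swap $R_i$ and $R_i'$ independently at random. For a fixed trace, the $i$-th term is 0, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, each trace contributes at most 1 to the expectation. Thus $\mathbb Ee^{Y_n/3}\le M^{O(n+1)}$. By Markov's inequality and a union bound over $n\le m$, with probability at least $1-1/M$,
$$Y_n\le C(n+1)\log M\qquad\text{for all }n.\tag{12}$$
For $n>m$ the bound is trivial.

Let $f$ be $k$-local and put $V=\|f\|+\|\nu\|$, so that $|f-\nu|\le V$ everywhere. We may assume $V>0$. For $\theta>0$, let $f_\theta$ keep only the terms with $|y_j|>\theta/k$. It has at most $kV/\theta$ terms, and $|f-f_\theta|\le\theta$ everywhere. Hence
$$\{|f-\nu|>3\theta\}\subseteq\{|f_\theta-\nu|>2\theta\}\subseteq\{|f-\nu|>\theta\}.$$
By (12),
$$\sum_iQ_i\big(|f-\nu|>3\theta\big)\le2\,\big|\{i:|f(R_i)-\nu(R_i)|>\theta\}\big|+C\Big(\frac{kV}\theta+1\Big)\log M .$$
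Integrate over $\theta\in[V/m,V]$, and bound the left side by $m$ for $\theta<V/m$. Multiplying by 3 gives the lemma. ∎

## C PROOF OF PROPOSITION 2.3

In each case we choose the instance at random, so some fixed instance is at least as hard. All data lies on the first coordinate axis.

1. Let $n=4q$. Independently for each $j\le n$, put mass $1/n$ at $2j-1$ or at $2j$ according to a fair bit. Let $Q$ be uniform over $n$ boxes, the $j$-th of which contains only the point $2j-1$. A box meets the axis in an interval, so its count depends on at most two bits, whose indices are determined by the box. Reveal those bits with each count. After $q$ counts, at least half of the bits are still uniform. The expected error is at least $\frac12\cdot\frac1{2n}=\frac1{16q}$.

2. Use a single fixed query whose box is empty before time $t$. At time $t$, move mass $\Delta$ into the box with probability $1/2$. The expected error is at least $\Delta/2$.

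3. This follows the idea of Bartlett (1992). Put all the data inside or outside a box $R^*$ according to a fair bit. For $i\le t$, let $Q_i$ give $R^*$ probability $\max\{0,\sqrt\Delta-(t-i)\Delta\}$, and give the remaining probability to a box that is always empty. The probabilities of $R^*$ before time $t$ sum to at most $1/2$. So with probability at least $\sqrt\Delta/2$, the box $R^*$ first appears at time $t$. The conditional expected error is then at least $1/2$. ∎
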